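# Θ(d) Samples per Ball Are Necessary and Sufficient for Completeness of Probabilistic Roadmaps at Small Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does a probabilistic roadmap (PRM) need in order to solve every motion-planning problem of clearance $\delta$ in $[0,1]^d$? For all $d\ge2$ and $\delta\le\min\{1/64,1/d\}$, we show that the answer is $d/\mathrm{vol}(B_\delta)$ up to an absolute constant factor, where $B_\delta$ is a ball of radius $\delta$. The answer is the same if the returned path must be within a factor $4/3$ of the optimal $\delta$-clear length $\mathrm{OPT}_\delta$. For every fixed $\epsilon>0$, in sufficiently high dimension and with a suitable connection radius, the same number of samples gives length at most $(1+\epsilon)\mathrm{OPT}_\delta+\delta$. If also $\delta\ge e^{-\sqrt d}$, independent uniform samples attain the optimal order. Earlier guarantees rested on coverings by balls, whose optimal density is known only to lie between the orders $d$ and $d\log d$. Our upper bound needs no covering, and our lower bound holds for every sample set and every connection radius.

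## I. Introduction

The Probabilistic Roadmap Method (PRM) [1] replaces the free space of a robot by a graph on sampled configurations. Most of its theory concerns the limit of infinitely many samples [2], [3]. Tsao, Solovey and Pavone [4] asked what a fixed sample set can guarantee. They call a sample set and a connection radius $(\delta,\epsilon)$-complete if, for every placement of the obstacles, PRM finds a path at most $1+\epsilon$ times as long as the shortest path of clearance $\delta$.

It is convenient to measure a sample set by its *density*, the number of samples per volume of a $\delta$-ball. For feasibility ($\epsilon=\infty$) and small $\delta$, the results of [4] place the optimal density between the orders $d^{-1/2}$ and $2^d$. The first open problem in [4] is to find the true dependence on $d$. That paper attributes the gap to incomplete knowledge of the size of optimal nets. Along this route, a sharp answer would require the order of the optimal density of ball coverings, which has been open since the 1950s.

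**Statement of Contributions:** We determine the dependence on $d$ without determining the covering density. In this summary, $\delta\le\min\{1/64,1/d\}$.

1. Every $(\delta,\infty)$-complete sample set has density $\Omega(d)$, whatever the connection radius. This exceeds the lower bound of [4] by a factor of order $d^{3/2}$.
2. Density $O(d)$ suffices for feasibility with radius $3\delta/2$, and for stretch $4/3$ with radius $11\delta$. At stretch $4/3$, the analysis through nets requires density at least of order $10^{d/2}$.
3. For every fixed $\epsilon>0$ and all large $d$, density $Cd$ and a suitable radius give length at most $(1+\epsilon)\mathrm{OPT}_\delta+\delta$. The constant $C$ does not depend on $\epsilon$.
4. For the guarantees in item 2, independent uniform samples need density $\Theta(d+\sqrt d\log(1/\delta))$.

The constants in the $O$, $\Omega$ and $\Theta$ notation are absolute.

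Section II reviews related work and Section III fixes definitions. Section IV states the results, Section V outlines the arguments, and Section VI lists open questions. Full proofs are in Section VII, and standard estimates are collected in Section VIII.

## II. Related Work

Karaman and Frazzoli [2] established asymptotic optimality of roadmaps on random samples, and Janson, Ichter and Pavone [3] treated deterministic samples. Dobson, Moustakides and Bekris [5] gave finite-sample probabilistic bounds for a fixed problem.

Guarantees that hold for all $\delta$-clear problems at once were introduced in [4]. There it is shown that an $\alpha\delta$-net, with $\alpha=\epsilon/\sqrt{1+\epsilon^2}$, is $(\delta,\epsilon)$-complete for a suitable radius. Later work kept this reduction and used more economical nets: the staggered grid of Dayan, Solovey, Pavone and Halperin [6], and the lattice $A_d^*$ in the work of Panasoff and Solovey [7]. We take two ideas from [4]: a curved tube without samples defeats PRM, and large sample sets can be built by repeating a template.

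Coverings of $\mathbb R^d$ by equal balls can have density $O(d\log d)$, by Rogers [8], and must have density $\Omega(d)$, by Coxeter, Few and Rogers [9]. Bukh, Gao, Liu, Pikhurko and Sun [10] show that periodically repeated Poisson samples need density $(1/2-o(1))d\log d$ to cover. The lower bound of [9] yields an uncovered point, which by itself does not defeat PRM. We need a long uncovered path of prescribed shape.

Charbonneau and Michelen [11] recently proved that the region left uncovered by Poisson balls stops percolating at density $\Theta(d)$. This is the closest result to our probabilistic estimate, Lemma 5, which is a quantitative counterpart of their upper bound. We prove the form that we need and make no claim to the percolation threshold. Our lower bound differs from theirs in that it applies to arbitrary point sets.

The proof of Lemma 5 uses the binary-tree renormalization of Sznitman [12] and Ráth [13]. The lower bound uses Edelsbrunner's mixed complex [14], which interpolates between the Voronoi diagram and the Delaunay subdivision used in [9].

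## III. Preliminaries

Throughout, $d\ge2$ and $0<\delta\le1/64$. We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed ball, $v_d$ for the volume of the unit ball, and $\mathrm{co}$ for the convex hull. Logarithms are natural and paths are rectifiable. The letters $c,C$ denote positive absolute constants, which may change between statements.

### A. Motion planning

A problem $\mathcal M=(\mathcal F,x_{\rm start},x_{\rm goal})$ consists of a free space $\mathcal F\subset[0,1]^d$ and two of its points. A path $p$ between them is *$\delta$-clear* if $B(p(t),\delta)\subset\mathcal F$ for all $t$. The problem is $\delta$-clear if such a path exists, and $\mathrm{OPT}_\delta$ is the infimum of the lengths of these paths.

### B. Probabilistic roadmaps

For a finite set $\mathcal X\subset[0,1]^d$ and a radius $r\in(0,\infty]$, the roadmap has vertex set $(\mathcal X\cap\mathcal F)\cup\{x_{\rm start},x_{\rm goal}\}$. Two vertices are adjacent if the segment between them lies in $\mathcal F$ and has length at most $r$. Let $\mathrm{PRM}_{\mathcal M}(\mathcal X,r)$ be the length of a shortest roadmap path from start to goal.

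### C. Sampling distributions

The *density* of $\mathcal X$ is $\rho=|\mathcal X|\,v_d\delta^d$. An *$s$-net* of a set $A$ has a point within distance $s$ of every point of $A$. Our upper bounds use a notion that allows holes.

**Definition 1 (Path nets).** Let $0<\sigma\le1/16$. A point $y$ is *$\sigma$-supplied* by $\mathcal X$ if, for every set of at most $\sigma^{-2}$ unit vectors, there is $x\in\mathcal X\cap B(y,\delta)$ with $|\langle x-y,e\rangle|\le\sigma^2\delta$ for every vector $e$ in the set. The set $\mathcal X$ is a *$\sigma$-path net* for $A$ if every path in $A$ whose endpoints are at least $\sigma\delta$ apart contains a $\sigma$-supplied point.

Every $\sigma^2\delta$-net is a $\sigma$-path net.

### D. Completeness

**Definition 2.** The pair $(\mathcal X,r)$ is *$(\delta,\epsilon)$-complete* if
$$\mathrm{PRM}_{\mathcal M}(\mathcal X,r)\le(1+\epsilon)\mathrm{OPT}_\delta$$
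for every $\delta$-clear $\mathcal M$. For $\epsilon=\infty$, this means that the roadmap connects start to goal. The pair is *$(\delta,\epsilon)$-complete with slack $\delta$* if the inequality holds with $\delta$ added to its right side.

The first notion is that of [4], except that our inequality is not strict.

## IV. Sample Complexity of PRM

### A. Main results

**Theorem 1 (Necessary Conditions).** If $(\mathcal X,r)$ is $(\delta,\infty)$-complete for some $r\le\infty$, then
$$|\mathcal X|\ \ge\ c\,(1-32\delta)^{2d}\,\frac{d}{v_d\delta^d}.$$

Call a pair of finite positive numbers $(\epsilon,R)$ *admissible* if
$$\frac1{(1+\epsilon)^2}+\frac2{R^2}<1 .$$
Every $\epsilon>0$ belongs to an admissible pair, and so does every $R>\sqrt2$.

**Theorem 2 (Sufficient Conditions).** For every admissible $(\epsilon,R)$ there is $K=K(\epsilon,R)$ with the following property. For all $d\ge2$ and $\delta\le1/64$, there is a set $\mathcal X$ with
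$$|\mathcal X|\ \le\ \frac{Cd+K}{v_d\delta^d}$$
such that $(\mathcal X,R\delta)$ is $(\delta,\epsilon)$-complete with slack $\delta$.

**Corollary 1 (Sample Complexity).** Let $\delta\le\min\{1/64,1/d\}$. Suppose that either $\epsilon=\infty$ and $r\ge3\delta/2$, or $\epsilon\ge1/3$ and $r\ge11\delta$. Then the least size $N$ of a set $\mathcal X$ for which $(\mathcal X,r)$ is $(\delta,\epsilon)$-complete satisfies
$$\frac{c\,d}{v_d\delta^d}\ \le\ N\ \le\ \frac{C\,d}{v_d\delta^d}.$$
Equivalently, $N=\Theta\Big(d^{3/2}\big(\tfrac1\delta\sqrt{\tfrac d{2\pi e}}\big)^d\Big)$.

### B. Discussion

Table I compares these bounds with earlier ones. The fifth row is what the reduction of [4] gives when combined with Rogers' coverings.

**Table I.** Order of the density for $\delta\le\min\{1/64,1/d\}$, with $\alpha=\epsilon/\sqrt{1+\epsilon^2}$. Entries marked $\approx$ have rounded bases and omit polynomial factors.

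| Source | Type of bound | Density |
|---|---|---|
| Empty tori [4] | lower | $d^{-1/2}$ |
| Greedy nets [4] | upper | $(2/\alpha)^d$ |
| Staggered grid [6] | upper | $\approx(1.46/\alpha)^d$ |
| Lattice $A_d^*$ [7] | upper | $\approx(1.19/\alpha)^d$ |
| [4] combined with [8] | upper | $\alpha^{-d}\,d\log d$ |
| Corollary 1, $1/3\le\epsilon\le\infty$ | lower and upper | $d$ |

In high dimension, the sets of Theorem 2 come from a Poisson template of side $5\delta$ and density $O(d)$. By [10, Theorem 1.3], such a template fails to give a $\delta$-net with probability tending to one. Completeness therefore sets in before the random template covers space.

Some restriction on $\epsilon$ is needed in Corollary 1, and the slack cannot be removed from Theorem 2.

**Proposition 1.** If $d\ge3$ and $(\mathcal X,r)$ is $(\delta,10^{-4})$-complete, then $\rho\ge(1-22\delta)^d\,1.02^d/(15d)$.

Our constants are far from optimal. The results identify the order of growth and are not meant as numerical prescriptions in low dimension.

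### C. Implications for uniform sampling

**Theorem 3 (Uniform Samples).** Let $\mathcal X$ consist of $n$ independent uniform points of $[0,1]^d$, and let $\rho=nv_d\delta^d$.

(a) For every admissible $(\epsilon,R)$ there is $K=K(\epsilon,R)$ such that, if
$$\rho\ge Cd+K\sqrt d\log(1/\delta),$$
then $(\mathcal X,R\delta)$ is $(\delta,\epsilon)$-complete with slack $\delta$ with probability at least $1-\delta^d$.

(b) If $\delta\le\min\{1/64,1/d\}$ and $\rho\le c\,(d+\sqrt d\log(1/\delta))$, then $(\mathcal X,\infty)$ is $(\delta,\infty)$-complete with probability at most $\delta^{d/4}$.

(c) If $d\ge3$, $0<a<1/2$ and $r\le\delta\sqrt{2-4a}$, then $(\mathcal X,r)$ is $(\delta,\infty)$-complete with probability at most $48d^2\rho^2(1-a^2)^{(d-2)/2}$.

The event in (a) concerns all $\delta$-clear problems simultaneously. In the setting of Corollary 1, if also $\delta\ge e^{-\sqrt d}$, no deterministic design saves more than an absolute constant factor over uniform sampling. Parts (a) and (c) also identify $\sqrt2\,\delta$ as the threshold radius for uniform samples. For any fixed ratio $r/\delta<\sqrt2$, the required density is exponential in $d$.

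## V. Proof Sketches

Rescale so that $\delta=1$.

### A. Proof sketch for Theorem 1

We look for a U-shaped path that stays farther than 1 from every sample. A randomly placed path will usually pass through many of the unit balls around the samples, so we deform it. Each point $x$ may move to a point $y$ at a quadratic cost. The best result is measured by
$$V(x)=\max_y\big[\mathrm{dist}(y,\mathcal X)^2-2|y-x|^2\big].$$

For any periodic sample set, the maximizer for a typical $x$ is determined by about $d/2$ nearest samples, with comparable weights. Hence $V(x)$ can be close to 1, or smaller, only if on the order of $d$ samples lie near $x$. At density $cd$ this is rare.

It follows that the points which cannot be moved out of the balls have a $d^{-1/2}$-neighborhood of small volume. A randomly rotated path moves at speed about $d^{-1/2}$ in any given direction, so it usually avoids all these points. Concavity then lets us move the whole path out of the balls.

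### B. Proof sketch for Theorem 2

A path of diameter $L$ contains on the order of $L\sqrt d$ points whose unit balls are almost disjoint. These points can be chosen so that $O(d)$ bits per point locate them accurately enough. Among Poisson samples of density $Cd$, a union bound then shows that some of the balls contain many samples. Few of those samples lie in any spherical cap, which gives a path net.

A path net lets us choose samples whose offsets from a reference path are almost orthogonal to that path and to one another. Consider a piece of the reference path with length $\ell$ and chord $\chi$. Up to small errors, the edge between the samples at its ends is collision free when $\ell^2-\chi^2\le2$, and its length is at most $\sqrt{\chi^2+2}$. If the piece is extended until $\ell^2-\chi^2=2$, the edge is no longer than the piece that it replaces.

## VI. Conclusion and Future Work

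For $\delta\le\min\{1/64,1/d\}$, completeness and stretch $4/3$ both require exactly the order of $d$ samples per $\delta$-ball. Three questions are not settled here.

1. At which $\epsilon$ between $10^{-4}$ and $1/3$ does linear density cease to suffice without slack?
2. What is the exact effect of the boundary of the cube when $\delta\gg1/d$? There our bounds differ by a factor $e^{O(\delta d)}$.
3. Can a structured set of density $O(d)$ be complete with a fixed ratio $r/\delta<\sqrt2$?

## VII. Proofs

We rescale so that the clearance is 1. The configuration space becomes $Q=[0,M]^d$ with $M=1/\delta\ge64$, and $n$ samples have density $\rho=nv_d/M^d$. Write $B(y)=B(y,1)$. The *tube* of a path is its closed 1-neighborhood. Facts (F1)–(F6) are stated in Section VIII.

### A. Proof of Theorem 1

The following observation is essentially from [4].

**Lemma 1.** Suppose that the tube of a path lies in $Q$, contains no sample, and does not contain the midpoint of the two endpoints. Then $(\mathcal X,r)$ is not $(\delta,\infty)$-complete for any $r$.

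*Proof.* Take the tube as free space and the endpoints as start and goal. The problem has clearance 1, and its roadmap has two vertices and no edge. ∎

In particular, a complete set is nonempty. Extend it periodically to $P=\mathcal X+M\mathbb Z^d$, and put
$$V(x)=\max_{y\in\mathbb R^d}\big[\mathrm{dist}(y,P)^2-2|y-x|^2\big].$$

#### 1) A volume estimate

**Lemma 2.** If $x$ is uniform in $Q$, then $\beta:=\Pr[V(x)\le1+6/d]\le C\sqrt{\rho/d}$.

*Proof.* Let $S(y)$ be the set of points of $P$ nearest to $y$. For each set $S$ that arises in this way, let $k(S)$ be the dimension of its affine hull, and let $\mathrm{Vor}(S)=\{y:S(y)=S\}$. This is a bounded, relatively open subset of an affine space of dimension $d-k(S)$ orthogonal to the affine hull of $S$. Modulo $M\mathbb Z^d$ there are finitely many such $S$.

Fix $t\in(0,1)$. For each $x$, the function
$$y\mapsto\min_{z\in P}\Big(|y-z|^2-\frac{|y-x|^2}{1-t}\Big)$$
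is strongly concave, so it has a unique maximizer. A point $y$ is the maximizer exactly when zero lies in the convex hull of the gradients of the terms with $z\in S(y)$. This condition reads
$$x=(1-t)b+ty\quad\text{for some }b\in\mathrm{co}\,S(y).$$
Hence the *mixed cells* $(1-t)\,\mathrm{co}\,S+t\,\mathrm{Vor}(S)$ partition $\mathbb R^d$.

By orthogonality, a cell with $k(S)=k$ has volume
$$(1-t)^kt^{d-k}\,\mathrm{vol}_k(\mathrm{co}\,S)\,\mathrm{vol}_{d-k}(\mathrm{Vor}(S)).$$
Summing over one period and dividing by $M^d$ gives
$$\sum_{k=0}^d a_k(1-t)^kt^{d-k}=1\qquad(0<t<1),$$
with coefficients $a_k$ independent of $t$. The polynomials $(1-t)^kt^{d-k}$ are linearly independent, so $a_k=\binom dk$.

Now take $t=1/2$, which corresponds to $V$, and let $x$ be uniform modulo $M\mathbb Z^d$. The number $k=k(S)$ of its cell has the binomial distribution $\mathrm{Bin}(d,1/2)$. Given the cell, $b$ is uniform in $\mathrm{co}\,S$.

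Triangulate each $\mathrm{co}\,S$ using points of $S$, consistently with the period. Write $b=\sum_z w_zz$ in the barycentric coordinates of the simplex containing $b$. Given that simplex, $w$ is uniform on the standard $k$-simplex, for which $\mathbb E\sum_z w_z^2=2/(k+2)$. Since $\mathbb E[1/(k+1)]\le2/(d+1)$, we obtain
$$\mathbb E\sum_zw_z^2\le\frac4d.\tag{1}$$
All points of $S$ are at distance $\mathrm{dist}(y,P)$ from $y$, and $b-y=2(x-y)$. Therefore
$$\sum_zw_z|z-x|^2=\mathrm{dist}(y,P)^2-3|y-x|^2\le V(x).\tag{2}$$

Let $f(u)=d\cdot\max\{0,\,1+7/d-|u|^2\}$. If $V(x)\le1+6/d$, then (2) gives $\sum_zw_zf(z-x)\ge1$. By Markov's inequality, the Cauchy–Schwarz inequality and (1),
$$\beta^2\le\frac4d\,\mathbb E\sum_{z\in P}f(z-x)^2\le\frac{4\rho}{d}\cdot\frac1{v_d}\int_{\mathbb R^d}f^2 .$$
Polar coordinates give
$$\frac1{v_d}\int_{\mathbb R^d} f^2=\frac{8d^2}{(d+2)(d+4)}\Big(1+\frac7d\Big)^{(d+4)/2}\le8e^{11}.\qquad∎$$

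#### 2) Points that cannot be moved out of the balls

Define
$$g_x(y)=\mathrm{dist}(y,P)^2-\tfrac32|y-x|^2,\qquad W(x)=\{y:\ |y-x|<3,\ g_x(y)>1\}.$$
The function $g_x(y)+|y|^2/2$ is a minimum of affine functions of $y$, so it is concave. In particular $W(x)$ is convex. Every point of $W(x)$ is farther than 1 from $P$. The set $Z=\{x:W(x)=\emptyset\}$ is closed and periodic.

**Lemma 3.** If $\mathrm{dist}(x',Z)\le d^{-1/2}$, then $V(x')\le1+6/d$.

*Proof.* Suppose that $V(x')>1+6/d$, with maximizer $y$, and let $|x-x'|\le d^{-1/2}$. We show that $x\notin Z$. The inequality $\frac32(a+b)^2\le2a^2+6b^2$ gives
$$g_x(y)\ge V(x')-6/d>1.$$
If $D=|y-x|<3$, then $y\in W(x)$. Otherwise put $\lambda=2/D$ and $y'=x+\lambda(y-x)$. Concavity of $g_x+|\cdot|^2/2$, together with $g_x(x)\ge0$, gives
$$g_x(y')\ge\lambda g_x(y)+\tfrac12\lambda(1-\lambda)D^2>D-2\ge1.$$
Since $|y'-x|=2$, we have $y'\in W(x)$. ∎

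#### 3) A random path avoids $Z$

Let $\Gamma:[0,32]\to\mathbb R^d$ be the unit-speed polygonal path through $(-8,0)$, $(-8,8)$, $(8,8)$, $(8,0)$ in the plane of the first two coordinates. Put $\gamma(s)=o+U\Gamma(s)$, where $o$ is uniform in $Q$ and $U$ is an independent uniformly distributed orthogonal matrix.

Let $\varphi(x)=\max\{0,1-\sqrt d\,\mathrm{dist}(x,Z)\}$, with $\varphi=0$ if $Z$ is empty. This function is periodic and $\sqrt d$-Lipschitz. By Lemmas 2 and 3, its support occupies at most a fraction $\beta$ of space.

For fixed $s$, the point $\gamma(s)$ is uniform modulo $M\mathbb Z^d$ and independent of $U$. Thus $\varphi$ is almost surely differentiable there. For fixed vectors $u$ and $e$ with $|e|=1$, we have $\mathbb E|\langle u,Ue\rangle|\le|u|/\sqrt d$. So, except at the corners of $\Gamma$,
$$\mathbb E|(\varphi\circ\gamma)'(s)|\le d^{-1/2}\,\mathbb E|\nabla\varphi(\gamma(s))|\le\beta .$$
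If $\gamma$ meets $Z$, then $\varphi\circ\gamma$ takes the value 1. Consequently
$$\Pr[\gamma\text{ meets }Z]\le\mathbb E\Big[\varphi(\gamma(0))+\int_0^{32}|(\varphi\circ\gamma)'(s)|\,ds\Big]\le33\beta.\tag{3}$$

#### 4) Constructing an empty tube

Suppose that $\gamma$ avoids $Z$ and that $o\in[16,M-16]^d$. As $y$ varies, the relatively open sets $\{s:y\in W(\gamma(s))\}$ cover $[0,32]$. By compactness, there are $0=s_0<\dots<s_m=32$ and points $y_1,\dots,y_m$ such that $y_i\in W(\gamma(s))$ for all $s\in[s_{i-1},s_i]$.

By convexity, the segment $y_iy_{i+1}$ lies in $W(\gamma(s_i))$. The polygonal path $p$ through $y_1,\dots,y_m$ therefore stays farther than 1 from $P$, and within distance 3 of $\gamma$.

The distance from $o$ to a point of $\gamma$ lies between $8$ and $8\sqrt2$. Hence the tube of $p$ lies in $B(o,16)\subset Q$ and has distance at least 4 from $o$. The endpoints of $\gamma$ have midpoint $o$, so the endpoints of $p$ have their midpoint within distance 3 of $o$. By Lemma 1, $\mathcal X$ is not complete.

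For a complete set, then, $\gamma$ meets $Z$ whenever $o\in[16,M-16]^d$. By (3) and Lemma 2,
$$(1-32\delta)^d\le33\,C\sqrt{\rho/d}.$$
Squaring proves Theorem 1. ∎

### B. Proof of Theorem 2

#### 1) Path nets give short roadmap paths

**Lemma 4.** For every admissible $(\epsilon,R)$ there is $\sigma>0$, independent of $d$ and $M$, with the following property. If $\mathcal X$ is a $\sigma$-path net for $[1,M-1]^d$, then
$$\mathrm{PRM}_{\mathcal M}(\mathcal X,R)\le(1+\epsilon)L+1$$
whenever $\mathcal M$ has a 1-clear solution of length $L$.

*Proof.* Put $\Lambda=R/(1+\epsilon)$. Admissibility says that $\Lambda^2+2<R^2$. Choose $\kappa\in(0,1]$ with $\sqrt{1+\kappa}<1+\epsilon$, and put $\lambda_0=1/(8(\Lambda+1)^2)$. Choose $\sigma\in(0,1/16]$ so small that
$$14\sigma\le\kappa\lambda_0,\qquad 7\sigma\le R-\sqrt{\Lambda^2+2},\qquad 7\sigma\le1+\epsilon-\sqrt{1+\kappa},\qquad 4\sigma(\Lambda+1)\le1.$$

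Let $p:[0,L]\to[1,M-1]^d$ be the solution, parametrized by arc length. If $p$ stays in $B(p(0))$, the direct edge from start to goal suffices. Assume that it does not.

*Choosing the times.* Set $t_0=0$. Let $t_{j+1}$ be the largest $t\in[t_j,\min\{L,t_j+\Lambda\}]$ for which
$$(t-t_j)^2-|p(t)-p(t_j)|^2\le2-\kappa.$$
Write $\ell_j=t_{j+1}-t_j$ and $\chi_j=|p(t_{j+1})-p(t_j)|$. Every step that ends before $L$ satisfies
$$\ell_j=\Lambda\qquad\text{or}\qquad\ell_j^2-\chi_j^2=2-\kappa.\tag{4}$$
In the second case $\ell_j\ge1$. So $t_J=L$ for some finite $J$.

*Choosing the samples.* For $j\in\{0,J\}$ set $x_j=y_j=p(t_j)$ and $u_j=0$. For $0<j<J$, proceed in increasing order. Since $p$ has diameter greater than 1, it has a subpath inside $B(p(t_j),\sigma)$ joining the center to the boundary. This subpath contains a $\sigma$-supplied point $y_j$.

Take at most $2\Lambda/\sigma+1$ times in $I_j=[t_j-\Lambda,t_j+\Lambda]\cap[0,L]$ that form a $\sigma/2$-net of $I_j$. Consider the directions of $p(t)-p(t_j)$ at these times and the direction of $u_{j-1}$, omitting zero vectors. There are at most $2\Lambda/\sigma+2\le\sigma^{-2}$ of them. Definition 1 gives a sample $x_j=y_j+u_j$ with $|u_j|\le1$ and
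$$|\langle u_j,u_{j-1}\rangle|\le\sigma,\qquad|\langle u_j,p(t)-p(t_j)\rangle|\le\sigma^2\Lambda+\sigma/2\le\sigma\quad(t\in I_j).$$

Fix $0\le j<J$. For $\lambda\in[0,1]$, let $x_\lambda=(1-\lambda)x_j+\lambda x_{j+1}$. Define $y_\lambda$ and $u_\lambda$ in the same way, and put $m_\lambda=(1-\lambda)p(t_j)+\lambda p(t_{j+1})$. Then $x_\lambda=y_\lambda+u_\lambda$ and $|y_\lambda-m_\lambda|\le\sigma$. For all $t,t'\in[t_j,t_{j+1}]$,
$$|u_\lambda|^2\le1-2\lambda(1-\lambda)(1-\sigma),\qquad|\langle u_\lambda,p(t)-p(t')\rangle|\le2\sigma.\tag{5}$$

*The edges are collision free.* It suffices to show that $x_\lambda$ is within distance 1 of $p$. We have $|y_{j+1}-y_j|\le\Lambda+1$ and $|\langle u_\lambda,y_{j+1}-y_j\rangle|\le4\sigma$. For $\lambda\le\lambda_0$, it follows that
$$|x_\lambda-y_j|^2\le1-2\lambda(1-\lambda)(1-\sigma)+8\sigma\lambda+\lambda^2(\Lambda+1)^2\le1-\lambda\Big(\frac32-\frac12-\frac18\Big)\le1.$$
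The case $\lambda\ge1-\lambda_0$ is symmetric.

For the remaining $\lambda$, put $q=p(t_j+\lambda\ell_j)$. Its distances to $p(t_j)$ and $p(t_{j+1})$ are at most $\lambda\ell_j$ and $(1-\lambda)\ell_j$. Hence
$$\begin{aligned}|q-m_\lambda|^2&=(1-\lambda)|q-p(t_j)|^2+\lambda|q-p(t_{j+1})|^2-\lambda(1-\lambda)\chi_j^2\\&\le\lambda(1-\lambda)(\ell_j^2-\chi_j^2)\le\lambda(1-\lambda)(2-\kappa).\end{aligned}$$
Together with (5) and $\lambda(1-\lambda)\ge\lambda_0/2$, this gives
$$|m_\lambda+u_\lambda-q|^2\le1-\kappa\lambda(1-\lambda)+5\sigma\le1-2\sigma\le(1-\sigma)^2.$$
Thus $|x_\lambda-q|\le1$.

*The edges are short.* By (5) and $|u_{j+1}-u_j|^2\le2+2\sigma$,
$$|x_{j+1}-x_j|\le\sqrt{\chi_j^2+2+10\sigma}+2\sigma\le\sqrt{\chi_j^2+2}+6\sigma\le R-\sigma.$$
So every edge belongs to the roadmap. In the first case of (4), its length is at most $R-\sigma=(1+\epsilon)\ell_j-\sigma$. In the second case, since $\ell_j\ge1$, its length is at most
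$$\sqrt{\ell_j^2+\kappa}+6\sigma\le\ell_j\big(\sqrt{1+\kappa}+7\sigma\big)-\sigma\le(1+\epsilon)\ell_j-\sigma.$$
If $J=1$, the only edge has length at most $L$. If $J\ge2$, the last edge has length at most $\ell_{J-1}+1+\sigma$, and summing gives $(1+\epsilon)L+1$. ∎

#### 2) Poorly covered paths are short

Let $P$ be a Poisson process in $\mathbb R^d$ with $\rho$ expected points per unit ball. Call $y$ *poor* if $|P\cap B(y)|<\rho/8$.

**Lemma 5.** There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ such that the following holds for $\rho\ge C_0d$, $L\ge16/\sqrt d$ and $x_0\in\mathbb R^d$. The probability that some path of poor points starts in $B(x_0,L)$ and reaches distance $L$ from its start is at most $\exp(-c_0\rho L\sqrt d)$.

*Proof.* Put $h=d^{-1/2}$, $b_0=0$ and $b_j=2b_{j-1}+8jh$. Then $b_j\le16\cdot2^jh$. Let $m\ge0$ be the largest integer with $16\cdot2^mh\le L$, and put $k=2^m$. Thus $k>L\sqrt d/32$.

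*A binary tree of subpaths.* A *$j$-arc* is a subpath, traversed in either direction, that ends when it first reaches distance $b_j$ from its initial point. A 0-arc is a point. A path as in the statement begins with an $m$-arc.

For $j\ge1$, a $j$-arc contains two $(j-1)$-arcs, one starting from each of its ends. These two children are at distance at least $b_j-2b_{j-1}=8jh$ from each other. Iterating gives a binary tree whose leaves are poor points $y_1,\dots,y_k$. Two leaves whose lowest common ancestor is a $j$-arc are at least $8jh$ apart.

*Counting trees.* For each $j$, fix a maximal $(2^jh/8)$-separated set $N_j\subset\mathbb R^d$. Label each $j$-arc by a point of $N_j$ within $2^jh/8$ of its initial point. The root label lies within $33\cdot2^mh$ of $x_0$. The label of a child of a $j$-arc lies within $17\cdot2^jh$ of the label of its parent. By (F4), each label has at most $545^d$ possible values, given the preceding ones.

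The sequence $(q_1,\dots,q_k)$ of leaf labels therefore belongs to a fixed family of at most $545^{2kd}$ sequences. Since $|q_i-y_i|\le h/8$, we may restrict the family to sequences in which two leaves with lowest common ancestor at level $j$ have labels at least $7jh$ apart.

*The probability of one sequence.* Fix such a sequence and set
$$D_i=B(q_i)\setminus\bigcup_{i'\ne i}B(q_{i'}).$$
These sets are disjoint. By (F3),
$$\frac{\mathrm{vol}(D_i)}{v_d}\ge1-\sum_{j\ge1}2^{j-1}e^{-49j^2/8}\ge\frac78.$$
Let $E_i$ be the event that some unit ball covers at least $3/4$ of the volume of $D_i$ but contains fewer than $\rho/8$ points of $P\cap D_i$. The events $E_i$ are independent. If a poor point $y_i$ lies within $h/8$ of $q_i$, then $E_i$ occurs, because (F2) gives $\mathrm{vol}(D_i\setminus B(y_i))\le v_d/8$.

By (F6), the number $N=|P\cap D_i|$ is below $\rho/2$ with probability at most $e^{-\rho/16}$. Condition on a value $N\ge\rho/2$. The points are then independent and uniform in $D_i$. The event $E_i$ requires a ball of probability at least $3/4$ and empirical frequency below $1/4$. By (F5), this has probability at most
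$$8\Big(\frac{eN}{d+1}\Big)^{d+1}e^{-N/128}\le e^{-N/256}\le e^{-\rho/512},$$
provided that $C_0$ is large enough. Hence $\Pr[E_i]\le2e^{-\rho/512}$.

After enlarging $C_0$ once more, the union bound over sequences gives
$$\big(2\cdot545^{2d}e^{-\rho/512}\big)^k\le e^{-\rho k/1024}.$$
This proves the lemma with $c_0=2^{-15}$. ∎

#### 3) Random templates are path nets

**Lemma 6.** For each $\sigma\in(0,1/16]$ there is $d_0(\sigma)$ with the following property. Let $d\ge d_0$, $H\ge5$ and
$$\rho\ge C_0d+\frac4{c_0\sigma}\sqrt d\log H.$$
Let $P$ be a Poisson sample of density $\rho$ in $[0,H)^d$, extended periodically. With probability at least $1-2H^{-2d}$, the set $P$ is a $\sigma$-path net for $\mathbb R^d$.

*Proof.* Inside any fixed ball of radius 2, $P$ is an ordinary Poisson process.

Suppose first that a path of poor points has endpoints at least $\sigma$ apart. Stop it on first reaching distance $\sigma$ from its start, and translate it by a period so that it starts in $[0,H)^d$. It then starts within $\sigma$ of a point $x_0$ of a fixed $\sigma$-net of the cube. The existence of such a stopped path depends only on $P\cap B(x_0,1+2\sigma)$. By Lemma 5 and (F4), for large $d$ the total probability is at most
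$$(H\sqrt d/\sigma)^d\,e^{-c_0C_0\sigma d^{3/2}}\,H^{-4d}\le H^{-2d}.$$

Next consider the caps $\{x\in B(y):\langle x-y,e\rangle\ge\sigma^2\}$, where $y$ is arbitrary and $|e|=1$. Put $a=\sigma^4/4$. By (F3), each cap lies in a ball of radius $1-2a$. Modulo the period, it therefore lies in a ball of radius $1-a$ centered on a fixed $a$-net of the cube. Such a ball has at most $\rho e^{-ad}$ expected points. Put $T=\sigma^2\rho/16$. By (F4) and (F6), for large $d$ the probability that some cap has at least $T$ points is at most
$$(H\sqrt d/a)^d\big(16e\,\sigma^{-2}e^{-ad}\big)^T\le(H\sqrt d/a)^de^{-adT/2}\le H^{-2d}.$$
The last step uses $\rho\ge d+\sqrt d\log H$. In both estimates, the required size of $d$ depends only on $\sigma$.

Outside these two events, every path with endpoints at least $\sigma$ apart has a point $y$ with $|P\cap B(y)|\ge\rho/8$. A set of at most $\sigma^{-2}$ unit vectors, together with their negatives, defines at most $2\sigma^{-2}$ caps of $B(y)$. These contain fewer than $2\sigma^{-2}T=\rho/8$ points in total. Some point of $P\cap B(y)$ avoids them all, so $y$ is $\sigma$-supplied. ∎

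#### 4) Completing the proof

Take $\sigma$ from Lemma 4. It suffices to find a $\sigma$-path net for $[1,M-1]^d$ of density at most $Cd+K$.

If $d$ exceeds a threshold depending only on $\sigma$, Lemma 6 applies with $H=5$ and $\rho=(C_0+1)d$. By Markov's inequality, some outcome $P$ is a path net for $\mathbb R^d$ and has density at most $2\rho$. Averaging over translations shows that some translate of $P$ has at most $2\rho M^d/v_d$ points in $Q$. These points form a path net for $[1,M-1]^d$, since unit balls centered there lie in $Q$.

In the finitely many remaining dimensions, use a $\sigma^2$-net of $Q$. By (F4), its density is bounded in terms of $\sigma$ alone. ∎

### C. Proof of Corollary 1

If $\delta\le\min\{1/64,1/d\}$, then $(1-32\delta)^{2d}\ge4^{-64\delta d}\ge4^{-64}$. Theorem 1 gives the lower bound.

For feasibility, apply Theorem 2 to the admissible pair $(3,3/2)$. For stretch $4/3$, apply it to the admissible pair $(1/100,11)$. If the optimal 1-clear length $\mathrm{OPT}$ is at least $\pi$, then
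$$1.01\,\mathrm{OPT}+1\le(1.01+1/\pi)\,\mathrm{OPT}<\tfrac43\,\mathrm{OPT}.$$

If $\mathrm{OPT}<\pi$, take a 1-clear solution of length less than $\pi$. Suppose that a point $z$ of the segment from start to goal lay outside its tube. Radial projection onto the unit sphere about $z$ would not increase the length of the solution. It would produce a spherical path between antipodal points, which has length at least $\pi$, a contradiction. So the segment is collision free, and it is an edge of length at most $\mathrm{OPT}$.

Increasing $r$ or $\epsilon$ preserves completeness. The second expression for $N$ follows from Stirling's formula. ∎

### D. Proof of Theorem 3

**(a)** Take $\sigma$ from Lemma 4. We bound the probability that $\mathcal X$ is not a $\sigma$-path net for $[1,M-1]^d$.

For $d\ge d_0(\sigma)$, apply Lemma 6 with $H=M$ and density $\rho/2$. The Poisson sample has at most $n$ points with probability at least $1/2$, and adding points preserves a path net. So $n$ uniform points fail with probability at most $4M^{-2d}\le\delta^d$.

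For $d<d_0(\sigma)$, divide $Q$ into $m\le(2M\sqrt d/\sigma^2)^d$ equal cubes of diameter at most $\sigma^2$. Some cube is empty with probability at most $me^{-n/m}$. This is at most $M^{-d}$ if $K$ is large enough in terms of $\sigma$. If no cube is empty, $\mathcal X$ is a $\sigma^2$-net.

**(b)** The hypothesis implies that $\rho\le2cd$ or $\rho\le2c\sqrt d\log M$. For small $c$, Theorem 1 rules out completeness in the first case. We may therefore assume that $\rho\le\sqrt d\log M/88$.

Let $T_0$ be the tube of the planar polygonal path through $(-2,0)$, $(-2,2)$, $(2,2)$, $(2,0)$. It omits the midpoint of the endpoints. By (F1) and (F2), its volume is at most $3v_d+8v_{d-1}\le11\sqrt d\,v_d$. The cube $Q$ contains $\lfloor M/7\rfloor^d\ge M^{d/2}$ disjoint translates of $T_0$.

Let $\nu=\mathrm{vol}(T_0)/M^d\le1/2$. Each translate is empty with probability
$$(1-\nu)^n\ge e^{-2n\nu}\ge e^{-22\sqrt d\rho}\ge M^{-d/4}.$$
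These events are pairwise negatively correlated, since $(1-2\nu)^n\le(1-\nu)^{2n}$. The number of empty translates thus has mean at least $M^{d/4}$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $M^{-d/4}$. Lemma 1 finishes the proof.

**(c)** Use one translate of $T_0$ as free space. Start and goal are at distance 4, and the rescaled radius is below $\sqrt2$. Any roadmap path between them must therefore contain an edge between two samples.

The tube lies in a translate of $[-3,3]\times[-1,3]\times B^{d-2}$, where $B^{d-2}$ is the unit ball of $\mathbb R^{d-2}$. We place this set inside $Q$. By (F1), its volume is at most $4dv_d$. The expected number of edges between samples is therefore at most
$$(4d\rho)^2\,\Pr\big[|w-w'|^2\le2-4a\big],$$
where $w,w'$ are independent and uniform in $B^{d-2}$. This event implies that $|w|^2\le1-a$, or $|w'|^2\le1-a$, or $\langle w,w'\rangle\ge a$. Each of the three has probability at most $(1-a^2)^{(d-2)/2}$, the last by (F3). ∎

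### E. Proof of Proposition 1

Consider the planar polygonal path through $(-10,0)$, $(0,1.01)$, $(10,0)$, with its tube as free space. The distance from the origin to the path is $10.1/\sqrt{101.0201}>1$, so the direct edge is blocked.

A roadmap path with stretch at most $1+10^{-4}$ must pass through a sample $z=(z_1,z_2,w)$ in the tube with
$$\frac{z_1^2}{A^2}+\frac{z_2^2+|w|^2}{A^2-100}\le1,\qquad A^2=(1.0001)^2\cdot101.0201<101.041 .$$
Indeed, this is the ellipsoid on which the distances to start and goal sum to at most $2A$.

Suppose that $|w|^2>0.95$. The ellipsoid then forces $|z_1|<3$ and $|z_2|<0.31$. Since $z$ is in the tube, $(z_1,z_2)$ is within $0.23$ of the planar path. But every point of that path with first coordinate in $[-3.3,3.3]$ has second coordinate above $0.67$, a contradiction. Hence $z$ lies in
$$E=[-11,11]\times[-2,2]\times\sqrt{0.95}\,B^{d-2},\qquad \mathrm{vol}(E)\le15d\cdot0.95^{d/2}v_d .$$

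The instance can be translated by any $o\in[11,M-11]^d$, so every such $o$ lies in $\mathcal X-E$. Thus $(M-22)^d\le|\mathcal X|\,\mathrm{vol}(E)$. The claim follows from $0.95^{-1/2}>1.02$. ∎

## VIII. Appendix for Auxiliary Results

**(F1)** We have $v_{d-2}=dv_d/(2\pi)$ and $v_{d-1}\le\sqrt d\,v_d$. The inequality follows by restricting the integral $v_d/v_{d-1}=\int_{-1}^1(1-t^2)^{(d-1)/2}dt$ to $|t|\le d^{-1/2}$, where the integrand is at least $e^{-1/2}$.

**(F2)** The tube of a segment of length $\ell$ has volume $v_d+\ell v_{d-1}$. Consequently $\mathrm{vol}(B(q)\setminus B(y))\le\sqrt d\,|q-y|\,v_d$.

**(F3)** If $|q-q'|=s\le2$, then $B(q)\cap B(q')$ lies in the ball of radius $\sqrt{1-s^2/4}$ about the midpoint. Hence its volume is at most $e^{-ds^2/8}v_d$, for every $s$. For $|e|=1$ and $0<\tau<1$, the cap $\{x\in B(y):\langle x-y,e\rangle\ge\tau\}$ lies in $B(y+\tau e,\sqrt{1-\tau^2})$.

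**(F4)** A ball of radius $D$ contains at most $(1+2D/s)^d$ points of an $s$-separated set, by comparison of volumes. For $s\le1\le H$, a grid gives an $s$-net of $[0,H]^d$ with at most $(H\sqrt d/s)^d$ points.

**(F5)** Let $\mu_N$ be the empirical measure of $N\ge d+1$ independent points drawn from a probability measure $\mu$ on $\mathbb R^d$. Then
$$\Pr\Big[\sup_{\text{balls }B}|\mu_N(B)-\mu(B)|>s\Big]\le8\Big(\frac{eN}{d+1}\Big)^{d+1}e^{-Ns^2/32}.$$
This is the Vapnik–Chervonenkis inequality [15, Theorem 12.5], combined with Sauer's lemma and the fact that balls have VC dimension $d+1$ [16].

**(F6)** A Poisson variable $N$ with mean $\mu$ satisfies $\Pr[N\le\mu-s]\le e^{-s^2/(2\mu)}$ for $s\ge0$, and $\Pr[N\ge T]\le(e\mu/T)^T$ for $T\ge\mu$.
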